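# REDUCED GRADIENT METHODS WITH ONE RANDOM BASIS EXCHANGE PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of a reduced gradient method depends on the partition of the variables into basic and independent ones. This paper gives a rule for updating the partition which removes that dependence. Each iteration moves one independent variable, chosen at random, and makes at most one random basis exchange. Consider a smooth equality constrained problem with $d$ degrees of freedom, and a regular minimizer at which the Hessian of the Lagrangian is positive definite on the tangent space, with condition number $\kappa$. With exact restoration, iterates which approach this minimizer almost surely converge with asymptotic ratio at most $1-1/[\kappa d(3+2\ln d)]$, whatever the constraint Jacobian and the number of constraints. For $\kappa\ge2$ this is optimal, up to a factor $O(\log d)$, among methods which minimize exactly over one independent variable at a time. No fixed partition with fixed sampling probabilities can match the bound in general, even for quadratic problems. For linear constraints we also obtain global complexity bounds, including one for nonconvex objectives.

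## 1. Introduction

The reduced gradient method [1] minimizes a function of $n$ variables subject to $m$ equations by solving the equations for $m$ *basic* variables. The remaining $d=n-m$ *independent* variables are then free. Such a partition determines an $n\times d$ matrix $T$ whose columns span the tangent space. An iteration consists of the tangent move

$$x-\alpha\,TT^t\nabla f(x), \tag{$*$}$$

followed by a restoration of the constraints. Only systems in the basic part of the Jacobian have to be solved, and no orthogonal projection is needed.

Gabay and Luenberger [7] showed that $\alpha$ should be found by a linesearch on the Lagrangian. The method then converges with the Kantorovich ratio of $T^tLT$, where $L$ is the Hessian of the Lagrangian. Gradient projection is governed instead by the condition number $\kappa$ of $L$ on the tangent space [16], which involves no partition. The condition number of $T^tLT$ may exceed $\kappa$ by a factor as large as the condition number of $T^tT$. Finding effective rules for updating the partition is one of the problems left open in [7].

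One may try to choose a good partition once and for all. A basis of maximal volume limits the factor to $md+1$, and the published general bounds known to us are of this order. A conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9], proved for $d=2$ in [23], would lower it to $n$. No rule can make the rate of $(*)$ independent of $m$. For example, under the constraints $x_2=\cdots=x_n$ all partitions give the same direction $(*)$, and $T^tT=\operatorname{diag}(1,n-1)$.

We therefore move one independent variable at a time, as in Zangwill's convex simplex method [28]. Without constraints, random coordinate descent has ratio at most $1-1/(\kappa d)$ [15], [20]. Its extensions to linear constraints treat special couplings [18], select directions by solving a subproblem [27], or have rates which depend on the constraint matrix [19].

The closest earlier result is that of Kelner, Orecchia, Sidford and Zhu [13] on electrical flows. They fix a partition, which is a spanning tree, and minimize along random columns of $T$. Their ratio is $1-1/\|T\|_F^2$, and a tree of low stretch makes $\|T\|_F^2$ nearly linear in $n$. As we shall see, general matrices have no such partition.

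Sampling by volume is known to improve coordinate and projection methods [6], [17], [21], and volume samples can be produced by random basis exchanges [2], [3]. Those convergence analyses use independent samples, however, and the exchange chain takes on the order of $d\log d$ steps to produce each one.

This paper shows that a single exchange per iteration is enough. The rule is the following.

> Choose an independent variable uniformly at random and search along its column of $T$. Then exchange it for a variable drawn with probability proportional to the squared entries of that column.

Successive partitions differ in at most one element, yet this correlation costs only a factor $O(\log d)$. Asymptotically, the number of iterations per digit of accuracy is $O(\kappa d\log d)$, compared with the bound $O(\kappa md)$ for $(*)$ with a basis of maximal volume. Apart from the exchange, an iteration requires no more linear algebra than one of $(*)$.

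In § 3 we study an idealized method for quadratic objectives and linear constraints, and prove the inequality on which the paper rests (Proposition 1). In § 4 we combine the rule with the Lagrangian step size of [7] and establish global convergence and the same asymptotic ratio for nonlinear constraints. In § 5 we give global bounds for objectives with Lipschitz gradient under linear constraints. Lower bounds are proved in § 6. Throughout, the variables have no bounds and arithmetic is exact.

## 2. Notation

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $d=n-m\ge1$. The gradient $\nabla f$ is a column vector and $\nabla h$ is the $m\times n$ Jacobian. The Euclidean norm is $|\cdot|$, and the $e_i$ are the coordinate vectors. The Lagrangian is $l(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and $L$ is its Hessian in $x$.

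A point is *regular* if $\nabla h(x)$ has rank $m$. We then write $V=V(x)$ for the null space of $\nabla h(x)$ and $P=P(x)$ for the orthogonal projector onto it. A regular feasible point is *critical* if $P\nabla f=0$.

A partition is specified by its set $R$ of $d$ independent indices, with complement $B$. It is *admissible* at $x$ if $\nabla_Bh(x)$ is invertible. For $j\in R$, the column $T_j$ of $T$ is the vector of $V$ which equals $1$ at $j$ and vanishes on $R-j$. We write $R-j$ and $C+i$ for the removal and addition of an index.

At a critical point $x^*$ with multiplier $\lambda^*$, let $H$ be the operator $PL(x^*,\lambda^*)$ on $V$. When $H$ is positive definite, with extreme eigenvalues $a_1\le a_d$, we put $\kappa=a_d/a_1$. Finally,

$$\Lambda=1+2\ln d,\qquad \gamma=\frac1{\kappa d(\Lambda+2)}=\frac1{\kappa d(3+2\ln d)} .$$

## 3. The exchange method for quadratic problems

### 3.1. The idealized method

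In this section $h$ is affine of rank $m$, so that $V$ is fixed. For an index set $C$, let $P_C$ be the orthogonal projector onto

$$V_C=\{v\in V: v_i=0\text{ for all } i\in C\}.$$

A set $R$ of size $d$ is admissible exactly when $V_R=\{0\}$. In that case, for $C=R-j$, the space $V_C$ is the line spanned by the unit vector $u_C=\pm T_j/|T_j|$. The sign will not matter.

Given a feasible $x^k$ and an admissible $R^k$, an iteration consists of three operations.

1. Draw $j$ uniformly from $R^k$. Put $C^k=R^k-j$ and $u^k=u_{C^k}$.
2. Let $x^{k+1}$ minimize $f$ on the line $x^k+\mathbb Ru^k$.
3. Draw $i\in\{1,\dots,n\}$ with probability $(u_i^k)^2$, and put $R^{k+1}=C^k+i$.

The outcome $i=j$ is allowed. Since $u^k_i\neq0$, the new partition is admissible. The partitions form a Markov chain which does not depend on $f$.

### 3.2. The stationary distribution

Let $w(C)$ be the Gram determinant of the vectors $Pe_i$, $i\in C$. Then $w(C+i)=w(C)(P_C)_{ii}$ for $i\notin C$.

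Following [10], we generate auxiliary random sets $C_k=\{i_1,\dots,i_k\}$ for $0\le k\le d$, by drawing $i_{k+1}=i$ with probability $(P_{C_k})_{ii}/(d-k)$. A sequence $(i_1,\dots,i_k)$ of distinct indices has probability $w(C_k)(d-k)!/d!$, which does not depend on its order. Let $\mu$ be the law of $C_d$, so that $\mu(R)=w(R)$, and let $\nu$ be the law of $C_{d-1}$.

Given $C_d$, the index $i_d$ is uniform in $C_d$. Given $C_{d-1}=C$, it equals $i$ with probability $(u_C)_i^2$. Operations 1 and 3 are therefore the two conditional distributions of the pair $(C_{d-1},C_d)$. The partitions follow the *down-up walk* of $\mu$ [2], and $\mu$ is stationary.

For the rest of this subsection and the next, expectations refer to the auxiliary sets, and $u=u_{C_{d-1}}$.

**LEMMA 1.** *For $0\le k\le d-1$, we have $E[uu^t\mid C_k]=P_{C_k}/(d-k)$.*

*Proof.* Whenever $(P_C)_{ii}>0$,

$$P_{C+i}=P_C-\frac{P_Ce_ie_i^tP_C}{(P_C)_{ii}} .$$

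Averaging gives $E[P_{C_{k+1}}\mid C_k]=\big(1-\frac1{d-k}\big)P_{C_k}$. Thus $P_{C_k}/(d-k)$ is a martingale, and its value at $k=d-1$ is $uu^t$. □

Let $g$ be a function of $C_p$ with values in a Euclidean space. The sets $C_k$ form a Markov chain, so $g_k=E[g\mid C_k]$ is a martingale for $0\le k\le p$. Define

$$\delta_k(g)=E|g_k-g_{k-1}|^2\quad(1\le k\le p),\qquad \delta_0(g)=0 .$$

The next lemma is the variance form of the known local-to-global argument for such distributions [2], [4], [12]. We include its short proof.

**LEMMA 2.** $\delta_1(g)\le\delta_2(g)\le\cdots\le\delta_p(g)$.

*Proof.* Fix $1\le k<p$ and condition on $C_{k-1}$. Put $Q=P_{C_{k-1}}$ and $s=d-k+1$. The pair $(i,i')=(i_k,i_{k+1})$ has the symmetric law

$$\frac{Q_{ii}Q_{i'i'}-Q_{ii'}^2}{s(s-1)} .$$

The increment $F=g_{k+1}-g_{k-1}$ is a symmetric function of this pair. Its conditional mean $\psi(i)=E[F\mid i]=g_k-g_{k-1}$ satisfies $\sum_iQ_{ii}\psi(i)=0$. The matrix $(Q_{ii'}^2)$ is positive semidefinite by Schur's product theorem, so $E\langle\psi(i),\psi(i')\rangle\le0$. It follows that

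$$0\le E|F-\psi(i)-\psi(i')|^2\le E|F|^2-2E|\psi(i)|^2 .$$

Averaging over $C_{k-1}$ gives $\delta_k+\delta_{k+1}\ge2\delta_k$. □

For a function $g$ of the partition $R=C_d$, put

$$\bar g=Eg,\qquad Dg=E[g\mid C_{d-1}],\qquad \mathcal E(g)=\|g\|^2-\|Dg\|^2=\delta_d(g).$$

Here $\|\cdot\|$ is the norm of $L^2(\mu)$ or $L^2(\nu)$, with the Frobenius norm used for matrix values. The adjoint $D^*$ is conditional expectation given $C_d$. Lemma 2 contains the known spectral gap estimate

$$\|g\|^2-|\bar g|^2=\sum_{k=1}^d\delta_k(g)\le d\,\mathcal E(g). \tag{1}$$

### 3.3. The effect of correlation

Write $g-\bar g$ as a sum of martingale increments. By Lemma 1, an increment revealed while $s$ dimensions remain contributes at most a fraction $1/s$ of its mean square to the direction $u$. We show that the total behaves like the harmonic sum of these fractions. The result is an $H^{-1}$ estimate in the sense of Kipnis and Varadhan [14].

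**PROPOSITION 1.** *For every function $g$ from admissible partitions to $V$,*

$$E\langle u,\,Dg-\bar g\rangle^2\le\Lambda\,\mathcal E(g). \tag{2}$$

*Proof.* If $d=1$, then $Dg=\bar g$. Let $d\ge2$. On functions of $C_{d-1}$, consider the quadratic forms $\beta_k=\delta_k-\delta_{k-1}$ for $1\le k\le d-1$. By Lemma 2 they are positive semidefinite. We use the same letters for the associated bilinear forms.

Put $\xi=\langle u,Dg-\bar g\rangle$ and $\phi=\xi u$. Both are functions of $C_{d-1}$. Orthogonality of martingale increments gives

$$E\xi^2=E\langle\phi,Dg-\bar g\rangle=\sum_{k=1}^{d-1}\delta_k(\phi,Dg)=\sum_{k=1}^{d-1}(d-k)\,\beta_k(\phi,Dg).$$

By the Cauchy–Schwarz inequality,

$$(E\xi^2)^2\le\Big(\sum_{k=1}^{d-1}(d-k)^2\beta_k(\phi)\Big)\Big(\sum_{k=1}^{d-1}\beta_k(Dg)\Big). \tag{3}$$

The second factor equals $\delta_{d-1}(g)$, which is at most $\mathcal E(g)$.

For the first factor, write $\phi_k=E[\phi\mid C_k]$ and $\operatorname{Var}\phi_k=\delta_1(\phi)+\cdots+\delta_k(\phi)$. Summation by parts shows that this factor equals

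$$\sum_{k=1}^{d-1}\big(2(d-k)-1\big)\delta_k(\phi)=\operatorname{Var}\phi_{d-1}+2\sum_{k=1}^{d-2}\operatorname{Var}\phi_k .$$

For any unit vector $v$, Lemma 1 gives

$$\langle v,\phi_k\rangle^2\le E[\xi^2\mid C_k]\;E[\langle v,u\rangle^2\mid C_k]\le\frac{E[\xi^2\mid C_k]}{d-k}.$$

Hence $\operatorname{Var}\phi_k\le E|\phi_k|^2\le E\xi^2/(d-k)$. The first factor in (3) is therefore at most

$$\Big(1+2\sum_{s=2}^{d-1}\frac1s\Big)E\xi^2\le\Lambda\,E\xi^2,$$

and (2) follows. □

Lemma 1 also gives $\|\langle u,\bar g\rangle\|=|\bar g|/\sqrt d$. By (2) and the triangle inequality,

$$\Big|\ \|\langle u,Dg\rangle\|-\frac{|\bar g|}{\sqrt d}\ \Big|\le\sqrt{\Lambda\,\mathcal E(g)}. \tag{4}$$

The spectral gap (1) alone would give this with $d$ in place of $\Lambda$.

### 3.4. Convergence properties

We use one published result on the down-up walk [3, Theorem 1]. If a distribution on sets of size $d$ has a generating polynomial which is log-concave on the positive orthant, then from any point of its support the walk comes within total variation distance $\varepsilon$ of it in $O(d\log(2d/\varepsilon))$ steps.

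This applies to $\mu$. By the Cauchy–Binet formula, its generating polynomial is the determinant of $\sum_iy_iPe_ie_i^tP$ on $V$, which is log-concave in $y$.

**THEOREM 1** (Quadratic problems). *Let $h$ be affine of rank $m$, and let $f$ be quadratic with $H$ positive definite. Let $f^*$ be the minimum value of* (P). *From any feasible $x^0$ and admissible $R^0$, the idealized method satisfies*

$$E[f(x^k)-f^*]\le\sqrt{d/\mu(R^0)}\;(1-\gamma)^k\,[f(x^0)-f^*]. \tag{5}$$

*Moreover, for $0<\varepsilon<1$, the expected error is at most $\varepsilon[f(x^0)-f^*]$ after $O(\kappa d\Lambda\log(2d/\varepsilon))$ iterations. The implied constant is absolute, and in particular does not depend on $R^0$.*

*Proof.* Put $z^k=H^{1/2}(x^k-x^*)$, so that $f(x^k)-f^*=\frac12|z^k|^2$. Let $Y_C$ be the orthogonal projector onto the line spanned by $H^{1/2}u_C$. Exact minimization gives

$$z^{k+1}=(I-Y_{C^k})z^k. \tag{6}$$

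We first show that, for every $V$-valued function $g$,

$$\|(I-Y)Dg\|^2\le(1-\gamma)\|g\|^2 . \tag{7}$$

We have $\langle u,H^{1/2}z\rangle^2\le a_d|Yz|^2$ and $\mathcal E(H^{1/2}g)\le a_d\,\mathcal E(g)$. Applying (4) to $H^{1/2}g$ therefore yields

$$\sqrt{a_1/d}\;|\bar g|\le\sqrt{a_d}\,\Big(\|YDg\|+\sqrt{\Lambda\mathcal E(g)}\Big).$$

Consequently $|\bar g|^2\le\kappa d(1+\Lambda)\big(\|YDg\|^2+\mathcal E(g)\big)$. Adding (1), we obtain

$$\gamma\|g\|^2\le\|YDg\|^2+\mathcal E(g)=\|g\|^2-\|(I-Y)Dg\|^2,$$

which is (7).

The error and the partition are dependent, so we follow them jointly. Define

$$Z_k(R)=\frac{E\big[z^k(z^k)^t\,\mathbf 1\{R^k=R\}\big]}{\mu(R)} .$$

Given $R^k$, the set $C^k$ is independent of $z^k$. Hence $E[z^k(z^k)^t\mathbf 1\{C^k=C\}]=\nu(C)\,DZ_k(C)$. Given $C^k$, the set $R^{k+1}$ is independent of $z^{k+1}$. It follows that

$$Z_{k+1}=D^*\Pi DZ_k,\qquad (\Pi W)(C)=(I-Y_C)W(C)(I-Y_C). \tag{8}$$

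The operator $\Pi$ is an orthogonal projector, and $\|\Pi W\|\le\|(I-Y)W\|$. Applying (7) to each column, we find

$$\|D^*\Pi D\|=\|\Pi D\|^2\le1-\gamma .$$

Now $E|z^k|^2=E_\mu\operatorname{tr}Z_k\le\sqrt d\,\|Z_k\|$ and $\|Z_0\|=|z^0|^2/\sqrt{\mu(R^0)}$. This proves (5).

For the last assertion, choose $k_0=O(d\log(2d/\varepsilon))$ so that the law $\pi$ of $R^{k_0}$ is within $\varepsilon/2$ of $\mu$. Put $\chi=\min\{1,\mu(R^{k_0})/\pi(R^{k_0})\}$. Then $E[1-\chi]\le\varepsilon/2$.

Insert the weight $\chi$ in the definition of $Z_k$ for $k\ge k_0$. The recursion (8) still holds. Since $|z^k|$ never increases, we have $\|Z_{k_0}\|\le|z^0|^2$, and

$$E|z^k|^2\le\Big(\frac\varepsilon2+\sqrt d\,(1-\gamma)^{k-k_0}\Big)|z^0|^2 .$$

The stated iteration count follows. □

### 3.5. Application to networks

Consider a connected network with $n$ arcs and resistances $\rho_i>0$. We minimize the energy $\frac12\sum_i\rho_iy_i^2$ over flows $y$ with given supplies. In the variables $x_i=\sqrt{\rho_i}\,y_i$ we have $\kappa=1$, and the basic arcs form a spanning tree. An iteration reads as follows.

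> Add a uniformly random nontree arc to the tree. Adjust the flow around the resulting cycle so that its potential drop vanishes. Delete an arc of the cycle with probability proportional to its resistance.

This walk on trees is implemented with dynamic trees [24] in [3], [22]. The same data structure maintains the oriented sums of $\rho_iy_i$ along paths, and adds a constant flow along a path, in $O(\log n)$ amortized operations.

By Theorem 1, starting from any spanning tree, $O(n\log^2n\,\log(n/\varepsilon))$ arithmetic operations reduce the expected excess energy by the factor $\varepsilon$. This is comparable to the bounds of [13], and no tree of low stretch has to be constructed. Faster but more elaborate solvers are known [11].

## 4. A generalized exchange algorithm for nonlinear constraints

### 4.1. The algorithm

In this section $f$ and $h$ are three times continuously differentiable. The linesearch on the Lagrangian and the restoration phase are taken from [7]. Fix $\sigma\in(0,\frac12)$.

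**GRX ALGORITHM** (Generalized reduced gradient method with exchanges).

*Step 0.* Take a feasible $x^0$ and a partition $R^0$ admissible at $x^0$. Set $k=0$.

*Step 1.* Draw $j$ uniformly from $R^k$. Compute $u=\pm T_j/|T_j|$ at $x^k$, with the sign for which $c=\langle\nabla f(x^k),u\rangle\ge0$.

*Step 2.* Draw $i$ with probability $u_i^2$, and set $R^{k+1}=R^k-j+i$. If $c=0$, set $x^{k+1}=x^k$ and go to Step 6.

*Step 3.* With $B$ the complement of $R^k$, solve $\nabla_Bh(x^k)^t\lambda=-\nabla_Bf(x^k)$. Let $\alpha$ be the smallest minimizer of
$$\varphi(\alpha)=l(x^k-\alpha u,\lambda)\quad\text{on}\quad 0\le\alpha\le\sqrt c .$$
Set $\theta=\alpha$.

*Step 4.* Starting from $x=x^k-\theta u$, iterate $x_B\leftarrow x_B-\nabla_Bh(x^k)^{-1}h(x)$. Call the limit $x(\theta)$, if it exists.

*Step 5.* Set $x^{k+1}=x(\theta)$ if this point exists, $R^{k+1}$ is admissible there, and
$$|x(\theta)-x^k|\le2\theta,\qquad f(x(\theta))\le f(x^k)-\sigma\theta c .$$
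Otherwise halve $\theta$ and return to Step 4.

*Step 6.* Increase $k$ by one and return to Step 1.

We treat the restoration as exact. Since $h(x^k-\theta u)=O(\theta^2)$, the contraction principle shows that Step 4 converges for small $\theta$, with

$$x(\theta)=x^k-\theta u+O(\theta^2). \tag{9}$$

This estimate is uniform for $x^k$ near any point at which $R^k$ is admissible. Since $c>0$ and $R^{k+1}$ is admissible at $x^k$, the halving terminates. The tests in Step 5 and the bound $\theta\le\sqrt c$ imply

$$f(x^k)-f(x^{k+1})\ge\frac\sigma8\,|x^{k+1}-x^k|^3 . \tag{10}$$

### 4.2. Convergence properties

A partition may be admissible at the iterates without being admissible at their limit. The exchange rule leaves such partitions without any additional safeguard.

**LEMMA 3.** *Let $\bar x$ be regular, and let $\operatorname{rk}R$ be the rank of the vectors $q_i=P(\bar x)e_i$, $i\in R$. There is a neighborhood of $\bar x$ with the following property. If $x^k$ lies in it and $\operatorname{rk}R^k<d$, then $\operatorname{rk}R^{k+1}>\operatorname{rk}R^k$ with conditional probability at least $1/(dn)$.*

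*Proof.* With probability at least $1/d$, the set $C=R^k-j$ has the same rank as $R^k$. Put $\eta=\|P(x^k)-P(\bar x)\|$. Then $|u_i-\langle q_i,u\rangle|\le\eta$ for every $i$.

Since $u$ vanishes on $C$, we have $u_i=O(\eta)$ whenever $q_i$ lies in the span of the vectors indexed by $C$. The constant is uniform, because there are finitely many sets $C$. Some index has $u_i^2\ge1/n$, and for small $\eta$ that index increases the rank. □

Note that $R$ is admissible at $\bar x$ exactly when $\operatorname{rk}R=d$.

**THEOREM 2** (Global convergence). *With probability one, every regular cluster point of the GRX iterates is a critical point of* (P).

*Proof.* Let $\bar x$ be regular, feasible and not critical. Let $U$ be a small ball about $\bar x$, and let $U'$ be the concentric open ball of half the radius.

For each $R$ admissible at $\bar x$, some $j\in R$ gives a value of $c$ bounded away from zero on $U$. The outcome consisting of this $j$ and $i=j$ has probability bounded away from zero. For this outcome, $\varphi'(0)=-c$ and $\varphi''$ is uniformly bounded on the search interval, so $\alpha$ is bounded away from zero. By (9), so is the accepted $\theta$. Thus $f$ decreases by at least a fixed amount.

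Now suppose that $x^k\in U'$, with any partition. By Lemma 3, with conditional probability at least some $p>0$, the next $d+1$ iterations either leave $U$ or include a step of the kind just described. By (10), in both cases $f$ decreases by at least some $\eta>0$. The numbers $p$ and $\eta$ do not depend on $k$.

If $U'$ is visited infinitely often, the conditional Borel–Cantelli lemma shows that, almost surely, infinitely many such decreases occur. This is impossible, because $f(x^k)$ is monotone and $f$ is bounded on $U'$. Hence $U'$ is almost surely visited only finitely often. Countably many such balls cover the regular feasible points which are not critical. □

Now let $x^*$ be a regular critical point at which $H$ is positive definite, and put $f^*=f(x^*)$. The symbols $P$, $u_C$ and $Y_C$ will refer to $x^*$. For feasible $x$ near $x^*$, put $y=P(x-x^*)$ and $z=H^{1/2}y$. Taylor expansion of $h$ and of $l(\cdot,\lambda^*)$ gives

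$$x-x^*=y+O(|y|^2),\qquad f(x)-f^*=\tfrac12|z|^2+O(|z|^3). \tag{11}$$

**PROPOSITION 2.** *Let $R^k$ be admissible at $x^*$, let $C=R^k-j$, and let $x^k$ be close to $x^*$. Then $i$ is drawn with probability $(u_C)_i^2+O(|z^k|)$. If $C+i$ is admissible at $x^*$, no halving occurs and*

$$z^{k+1}=(I-Y_C)z^k+O(|z^k|^{3/2}). \tag{12}$$

*Proof.* We omit the index $k$. With a suitable sign for $u_C$, we have $u=u_C+O(|y|)$, which proves the first assertion. Also $\lambda=\lambda^*+O(|y|)$. Since $\nabla h(x)u=0$,

$$c=\langle\nabla_xl(x,\lambda^*),u\rangle=\langle Hy,u_C\rangle+O(|y|^2).$$

This gives (12) when $c=0$.

Let $c>0$. On $[0,\sqrt c\,]$ we have $\varphi''=\langle Hu_C,u_C\rangle+O(|y|^{1/2})$, and $\varphi'(0)=-c$. The minimizer is therefore interior, and

$$\alpha=\frac{c\,(1+O(|y|^{1/2}))}{\langle Hu_C,u_C\rangle},\qquad \varphi(\alpha)-\varphi(0)=-\tfrac12c\alpha\,(1+o(1)).$$

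The restoration has length $O(\alpha^2)$, and the gradient of $l(\cdot,\lambda)$ along it is $O(|y|)$. Since $f=l$ at feasible points,

$$f(x(\alpha))-f(x)=-\tfrac12c\alpha\,(1+o(1)).$$

As $\sigma<\frac12$, all the tests of Step 5 hold for $\theta=\alpha$. Substituting $\alpha$ in (9) and applying $H^{1/2}P$ gives (12). □

**THEOREM 3** (Local rate of convergence). *Let $x^*$ be a regular critical point of* (P) *at which $H$ is positive definite. Almost surely on the event that $x^*$ is a cluster point of the GRX iterates, they converge to $x^*$ and*

$$\limsup_{k\to\infty}\,[f(x^k)-f^*]^{1/k}\le1-\frac1{\kappa d(3+2\ln d)} .$$

*Proof.* Fix a ball about $x^*$ in which, by (11), $f-f^*$ grows quadratically on the feasible set. Let $U_\varepsilon$ be the set of feasible points of this ball with $f<f^*+\varepsilon$.

For any partition, a step from $x$ has length at most $2|P(x)\nabla f(x)|^{1/2}$ and does not increase $f$. Hence, for small $\varepsilon$, the iterates never leave $U_\varepsilon$ once they enter it. This proves convergence to $x^*$ whenever $x^*$ is a cluster point.

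Fix $\rho\in(1-\gamma,1)$. By (5), there is an $N$ such that the linear iteration (6) satisfies $E|z^N|^2\le\frac12\rho^N|z^0|^2$ from every partition admissible at $x^*$.

Start GRX in $U_\varepsilon$ with such a partition. Consider the finitely many sequences of $N$ draws for which all partitions remain admissible at $x^*$. Their probabilities under the idealized chain sum to one. By Proposition 2, each has the same probability under GRX up to $O(|z^0|)$, and produces the same $z^N$ up to $O(|z^0|^{3/2})$.

Let $\Omega_b$ be the event that all partitions up to time $bN$ are admissible at $x^*$, and put $F_b=[f(x^{bN})-f^*]\mathbf 1_{\Omega_b}$. We apply the preceding comparison to each block of $N$ iterations. For small $\varepsilon$, together with (11), it gives

$$EF_{b+1}\le\rho^NEF_b,\qquad \Pr(\Omega_b\setminus\Omega_{b+1})\le K\,E\sqrt{F_b}\le K\sqrt\varepsilon\,\rho^{bN/2},$$

where $K$ does not depend on $\varepsilon$ or $b$. For small $\varepsilon$, all the $\Omega_b$ therefore hold simultaneously with probability at least $\frac12$. Moreover, $\sum_b\rho_1^{-bN}F_b$ is almost surely finite for each $\rho_1>\rho$. Since $f(x^k)$ is monotone, the event

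$$\mathcal A=\{\limsup_k|f(x^k)-f^*|^{1/k}\le\rho\}$$

has probability at least $\frac12$ from each of these starting states.

Finally, take an arbitrary start. By Lemma 3 and the conditional Borel–Cantelli lemma, almost surely on $\{x^k\to x^*\}$ infinitely many $R^k$ are admissible at $x^*$. The event $\mathcal A$ is unchanged by a shift of time, so its conditional probability given the past is at least $\frac12$ infinitely often. By Lévy's zero-one law, this conditional probability tends to $\mathbf 1_{\mathcal A}$. Thus $\mathcal A$ holds almost surely on $\{x^k\to x^*\}$. Let $\rho$ decrease to $1-\gamma$ along a sequence. □

The neighborhood in which this ratio takes effect depends on the constraints. The bound on the ratio depends on them only through $\kappa$ and $d$.

## 5. Global estimates for linearly constrained minimization

We return to affine constraints of rank $m$, and now allow general objectives.

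### 5.1. The distribution of consecutive directions

We first show that $O(d\Lambda^2)$ consecutive directions cover the tangent space almost uniformly. We use the method of Garg, Lee, Song and Srivastava [8], with Proposition 1 taking the place of the spectral gap.

The method rests on the following inequality [25, Corollary 3.3, with $p=2$ and Jensen's inequality]. There is a probability measure $\varpi$ on $\mathbb R$ such that, for all Hermitian matrices $X_k$,

$$\operatorname{tr}\exp\Big(\sum_kX_k\Big)\le\int\Big\|\prod_ke^{(1+\mathrm i\tau)X_k/2}\Big\|_F^2\,d\varpi(\tau). \tag{13}$$

**THEOREM 4.** *Let $R^0$ have law $\mu$, and regard $\Sigma=\sum_{k=0}^{N-1}u^k(u^k)^t$ as an operator on $V$. For $0<\varepsilon\le1$,*

$$\Pr\Big(\Big\|\frac dN\Sigma-I\Big\|_{\mathrm{op}}\ge\varepsilon\Big)\le2d\exp\Big(-\frac{\varepsilon^2N}{16\Lambda d}\Big).$$

*Proof.* Let $|\zeta|\le1/(2\Lambda)$ and $s=\ln(1+\zeta)$. For $\|g\|=1$, write $\mathcal E=\mathcal E(g)$. By (1), $1/d-\mathcal E\le|\bar g|^2/d\le1/d$. Hence (4) gives

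$$\Big|\,\|\langle u,Dg\rangle\|^2-\frac1d\,\Big|\le\Lambda\mathcal E+2\sqrt{\Lambda\mathcal E/d}.$$

It follows that

$$
\begin{aligned}
\|e^{suu^t/2}Dg\|^2&=1-\mathcal E+\zeta\|\langle u,Dg\rangle\|^2\\
&\le1+\frac\zeta d-\frac{\mathcal E}2+2|\zeta|\sqrt{\Lambda\mathcal E/d}\ \le\ 1+\frac{\zeta+2\Lambda\zeta^2}d=:\omega .
\end{aligned}
$$

This bound extends to complex matrix-valued functions by taking columns and then real and imaginary parts.

Fix $\tau$ and put $G_C=\exp((1+\mathrm i\tau)su_Cu_C^t/2)$. Both $G_C$ and $G_C^*$ are obtained from $e^{su_Cu_C^t/2}$ by multiplication with a unitary operator. The operator $\mathcal TZ=D^*[G(DZ)G^*]$ therefore satisfies

$$|\langle W,\mathcal TZ\rangle|\le\|G^*DW\|\,\|G\,D(Z^*)\|\le\omega\|W\|\,\|Z\| .$$

The argument which gave (8) now shows that

$$E\|G_{C^{N-1}}\cdots G_{C^0}\|_F^2=\langle I,\mathcal T^NI\rangle\le d\,\omega^N .$$

By (13), $E\operatorname{tr}e^{s\Sigma}\le d\,\omega^N$.

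Choose $\zeta=\pm\varepsilon/(8\Lambda)$, with the upper sign for the largest eigenvalue of $\Sigma$ and the lower sign for the smallest. Markov's inequality bounds the corresponding tail by

$$d\exp\Big(\frac Nd\big[\zeta+2\Lambda\zeta^2-(1\pm\varepsilon)\ln(1+\zeta)\big]\Big).$$

Since $\ln(1+\zeta)\ge\zeta-\zeta^2$, the bracket is at most $-\varepsilon|\zeta|+4\Lambda\zeta^2=-\varepsilon^2/(16\Lambda)$. □

In particular, one pass of $O(d\Lambda^2)$ exchanges can take the place of the projection in a gradient method. The product $\Sigma\nabla f$ is accumulated along the pass, and the same pass can be replayed from its list of indices. On the event that $\|\frac dN\Sigma-I\|_{\mathrm{op}}\le\frac12$, a quadratic problem preconditioned by $\Sigma$ has condition number at most $3\kappa$. Conjugate gradients then need $O(\sqrt\kappa)$ passes per digit.

### 5.2. A fixed step method

Put $v(x)=P\nabla f(x)$, and assume only that $v$ is Lipschitz with constant $M$ on the feasible set. Let $N=2^p$ be the smallest power of two with $N\ge64\Lambda d\ln(16d)$. Put $\Gamma=3N/(2d)$ and $\eta=1/(\Gamma p)$, so that $\eta$ is of order $\Lambda^{-3}$. We replace operation 2 of § 3.1 by

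$$x^{k+1}=x^k-\frac\eta M\,c_ku^k,\qquad c_k=\langle\nabla f(x^k),u^k\rangle. \tag{14}$$

An iteration uses one directional derivative and at most one exchange.

**THEOREM 5** (Global complexity). *Under these assumptions, suppose that $f$ has a finite infimum $f^*$ on the feasible set, and put $\Delta=f(x^0)-f^*$. There is an absolute constant $K$ such that the following hold from any feasible $x^0$ and admissible $R^0$.*

(a) *The expected number of iterations* (14) *until $|v(x^k)|\le\varepsilon$ is at most $Kd\Lambda^3(1+M\Delta/\varepsilon^2)$.*

(b) *If $|v(x)|^2\ge2a[f(x)-f^*]$ on the feasible set, with $0<a\le M$, then*
$$E[f(x^k)-f^*]\le2\Delta\exp\Big(-\frac{ak}{KMd\Lambda^3}\Big).$$

The hypothesis of (b) holds when $f$ is strongly convex with modulus $a$ on the feasible set.

*Proof.* Each step decreases $f$ by at least $\eta c_k^2/(2M)$. Call a window of $N$ consecutive iterations *good* if its directions satisfy

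$$\tfrac13\Gamma I\preceq\sum_ku^k(u^k)^t\preceq\Gamma I\quad\text{on }V .$$

Number the iterations of a good window $0,\dots,N-1$, and put $v^k=v(x^k)$. We control the change of gradient by the dyadic decomposition of Rademacher and Menshov.

For an interval $J=[k_1,k_2)$ in the window, put $w_J=v^{k_2}-v^{k_1}$. Then

$$|w_J|^2\le\eta^2\Big|\sum_{k\in J}c_ku^k\Big|^2\le\eta^2\Gamma\sum_{k\in J}c_k^2 .$$

The binary expansion of $k$ writes $v^k-v^0$ as a sum of terms $w_J$, with at most one dyadic interval $J$ of each length $1,2,\dots,2^{p-1}$. Fix one length, and let $J(k)$ be the interval of that length used for $k$, when there is one. Distinct dyadic intervals of the same length are disjoint, so

$$\sum_k\langle u^k,w_{J(k)}\rangle^2\le\Gamma\sum_J|w_J|^2\le\eta^2\Gamma^2\sum_kc_k^2 .$$

Since $c_k=\langle u^k,v^k\rangle$, the triangle inequality over the $p$ lengths gives

$$\sqrt{\Gamma/3}\;|v^0|\le\Big(\sum_k\langle u^k,v^0\rangle^2\Big)^{1/2}\le(1+p\eta\Gamma)\Big(\sum_kc_k^2\Big)^{1/2}=2\Big(\sum_kc_k^2\Big)^{1/2}.$$

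A good window thus decreases $f$ by at least $|v^0|^2/(24Mp)$. This holds whatever the dependence between $v^0$ and the directions.

Divide the iterations into cycles, each consisting of $N_0=O(d\Lambda)$ iterations followed by a window. Choose $N_0$ so that the walk comes within total variation distance $\frac18$ of $\mu$ from any start. By Theorem 4 with $\varepsilon=\frac12$, each window is good with probability at least $\frac34$, conditionally on all earlier cycles. A cycle has length $O(d\Lambda^2)$, and $p=O(\Lambda)$.

At most $24Mp\Delta/\varepsilon^2$ good windows can begin at points where $|v|>\varepsilon$. The expected wait for each good window is at most $\frac43$ cycles. This proves (a).

Under the hypothesis of (b), each cycle multiplies the expected error by at most $1-a/(16Mp)$. This proves (b). □

## 6. Comparison with other rules

### 6.1. Rules with exact linesearch

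The factor $\kappa d$ in Theorems 1 and 3 cannot be avoided by any choice of variables and partitions, even one which uses full knowledge of $f$.

**PROPOSITION 3.** *Let $d$ be even and $\kappa>1$. For any $m$, there are a quadratic problem with linear constraints and these parameters, and a starting point other than the solution, such that every sequence of exact minimizations along columns of admissible matrices $T$ satisfies*

$$f(x^k)-f^*\ge\exp\Big(-\frac{8k}{(\kappa-1)d}\Big)[f(x^0)-f^*].$$

*Proof.* Take the constraints $x_{d+1}=\cdots=x_n=0$, so that the columns of $T$ are coordinate vectors. Put $b=(\kappa-1)/(\kappa+1)$. Let $f$ be the sum of $d/2$ copies of $\frac12(x_1^2+x_2^2)+bx_1x_2$ in disjoint pairs of variables, and start each pair at $(-b,1)$.

Each pair is always optimal in one of its two coordinates. An exact minimization therefore leaves the value of that pair unchanged or multiplies it by $b^2$. By the inequality of arithmetic and geometric means, $f(x^k)\ge b^{4k/d}f(x^0)$. Finally, $-\ln b\le2/(\kappa-1)$. □

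### 6.2. Fixed partitions

For networks, the exchanges can be replaced by a well-chosen fixed tree [13]. For general constraints, giving them up costs a power of $d$.

**THEOREM 6.** *There is an absolute constant $K$ with the following property. For all large $d$ there is a subspace $V\subset\mathbb R^{2d}$ of dimension $d$ on which the problem of minimizing $f=\frac12|x|^2$ behaves as follows. Fix any admissible partition and any probabilities $\pi_j$, $j\in R$, and minimize exactly along columns $T_j$ drawn independently with these probabilities. Then, for some $x^0\ne0$ in $V$,*

$$Ef(x^k)\ge(1-Kd^{-3/2})^kf(x^0)\quad\text{for all }k.$$

On the same problem, Theorem 1 gives the ratio $1-1/[d(3+2\ln d)]$.

*Proof.* Let $s$ be the least eigenvalue on $V$ of $S=\sum_j\pi_jT_jT_j^t/|T_j|^2$, and let $x^0$ be a corresponding eigenvector. Since $Ex^k=(I-S)^kx^0$, Jensen's inequality gives $Ef(x^k)\ge(1-s)^{2k}f(x^0)$.

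Testing $S$ on the vector $Pe_j$ gives $sP_{jj}\le\pi_j/|T_j|^2$. Hence

$$s\sum_{j\in R}P_{jj}|T_j|^2\le1 . \tag{15}$$

Let $V$ be the range of a $2d\times d$ matrix $G$ with independent standard Gaussian entries. With probability tending to one, its singular values lie in $[\sqrt d/4,\,3\sqrt d\,]$ [5, Theorem II.13], and all its rows have length at least $\sqrt d/2$. Then $P_{jj}\ge1/36$ for all $j$. Also $T=GG_R^{-1}$, where $G_R$ consists of the rows indexed by $R$, so that $\|T\|_F^2\ge\frac d{16}\|G_R^{-1}\|_F^2$.

By (15), it suffices to show that, with probability tending to one, $\|G_R^{-1}\|_F^2>\sqrt d/8$ for every $R$. Estimates of this kind are due to Szarek [26]. We give a direct argument.

For fixed $R$, the eigenvalues $y_1,\dots,y_d$ of $G_R^tG_R$ have the Wishart density

$$\mathcal P(y)=\text{const}\cdot\prod_ay_a^{-1/2}e^{-y_a/2}\prod_{a<b}|y_a-y_b| .$$

For $r>0$, the map $\psi(y)=y^2/(y+r)$ is an increasing bijection of $(0,\infty)$. It satisfies

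$$\psi(y)\le y,\qquad y-\psi(y)\ge r-\frac{r^2}y,\qquad \frac{\psi(y)-\psi(y')}{y-y'}=1-\frac{r^2}{(y+r)(y'+r)}\ge e^{-r^2/(yy')} .$$

For $y=y'$, the last inequality bounds the derivative of $\psi$.

Let $\tau\ge\frac12$. On the set where $\sum_a1/y_a\le\tau$, these inequalities give

$$\mathcal P(\psi(y_1),\dots,\psi(y_d))\prod_a\psi'(y_a)\ge \mathcal P(y)\exp\Big(\frac{rd}2-\frac{r^2\tau}2-r^2\tau^2\Big)\ge \mathcal P(y)\,e^{rd/2-2r^2\tau^2}.$$

The left side has integral at most one. Taking $r=d/(8\tau^2)$, we obtain

$$\Pr\big(\|G_R^{-1}\|_F^2\le\tau\big)\le e^{-d^2/(32\tau^2)} .$$

For $\tau=\sqrt d/8$ the right side is $e^{-2d}$. There are at most $4^d$ partitions, and $4^de^{-2d}\to0$. □

## 7. Conclusion

One random exchange per iteration gives the reduced gradient method, in its single-variable form, the worst-case asymptotic ratio of unconstrained random coordinate descent up to a factor $O(\log d)$. This holds at every regular minimizer of a smooth equality constrained problem which satisfies the second order sufficient condition. The rule uses only the column which has just been computed. It never searches for a well-conditioned basis, and so does not depend on the conjecture of [9], which we have not settled.

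Several questions remain. We do not know whether the logarithm in Theorems 1 and 3 is necessary, or whether the power of $\Lambda$ in Theorem 5 can be lowered. For nonlinear constraints our rate is only asymptotic. We have not treated bounds on the variables, inexact restoration or rounding errors, and we report no numerical experiments.
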